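\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}

\title[Deep divergences and pulsed evolution]{Sharp bounds for resolving a deep
phylogenetic divergence from characters that evolve by jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a four-taxon tree whose terminal edges are $p$ times as long as its
interior edge. Fischer and Steel showed that, at the best rate of evolution,
order $p^2$ two-state characters are needed to resolve it, while order $p$
homoplasy-free characters suffice. We study this question for independent
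characters that follow a symmetric L\'evy process. Our main result determines
the number of characters required at the best rate, up to constant factors, for
every Brownian motion in $\RR^d$ run on a random clock (a subordinator). This
class contains the standard models of pulsed trait evolution. For an isotropic
$\alpha$-stable process with $\alpha<2$ the answer is $p^{1+\alpha/(d+\alpha)}$,
and for a real-valued Brownian trait with added Gaussian jumps it is $p^{5/3}$.
For real-valued traits in this class, every exponent in $[1,5/3]$ occurs, and
none in $(5/3,2)$. A simple form of parsimony attains these bounds. We then show
that a symmetric L\'evy process on the product of $\RR^d$ and a finite abelian
group needs order $p^2$ characters exactly when it has finitely many possible
jumps. In that case we find the leading constant for small error probability,
which includes the two-state model.
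\end{abstract}

\maketitle

\section{Introduction}

When several lineages separate in quick succession and then evolve apart for a
long time, the order of the separations is hard to recover. Few changes occur on
the short interior edge, and parallel changes on the long terminal edges can
imitate them. It is natural to ask how many independent characters are needed to
overcome this, if we may choose characters that evolve at the most useful rate.

Fischer and Steel \cite{FS} posed this question for a four-taxon tree with an
interior edge of length $x$ and terminal edges of length $px$. For the symmetric
two-state model they proved that order $p^2$ characters are necessary for every
$x$, and that maximum parsimony attains this order for a suitable $x$. For the
random cluster model \cite{MS}, in which each change produces a new state, they
showed that order $p$ suffices. Martyn and Steel \cite{Mar} obtained bounds for
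finite-state models when only one terminal edge is long. Steel and Leuenberger
\cite{SL} studied the optimal rate in the two-state and infinite-allele models.
Their calculation gives the leading constant for the Kullback--Leibler
separation of the two-state quartet from the star tree.

Many characters lie between these two extremes. A quantitative trait has
infinitely many states, but two lineages can still reach nearly the same value.
Such traits are classically modelled by Brownian motion \cite{Fel}, and more
recently by L\'evy processes, which allow sudden pulses of change
\cite{BD,Duc,EM,LS,LSL}. That literature is mainly concerned with inferring
jumps, parameters and ancestral states on a given tree. We know of no earlier
bounds on the number of such characters needed to recover the tree.

A heuristic calculation suggests what to expect. Let the trait follow a Cauchy
process, with terminal edges of length $1$. A jump larger than $R$ occurs on the
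interior edge with probability about $1/(pR)$. To imitate it, two terminal edges
must carry jumps of this size that agree to within $O(1)$, and this has
probability about $R^{-3}$. So jumps larger than $\sqrt p$ can be trusted, and
one appears in about every $p^{3/2}$ characters. The difficulty is to show that
no method can do better by combining all the smaller changes, at any rate of
evolution.

In this paper we prove such a lower bound for every Brownian motion in $\RR^d$
run on a random clock that has jumps (Theorem~\ref{lower}). The bound is an
explicit function $K(p)$ of the jump measure of the clock, with a constant that
depends only on $d$. It is attained at a suitable rate, up to a factor depending
on the process, by parsimony on coded characters (Theorem~\ref{upper}). For
real-valued traits the order is $p$ for the variance gamma process, $p^{3/2}$
for the Cauchy and normal inverse Gaussian processes, and $p^{5/3}$ for Brownian
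motion with Gaussian jumps. No process in this class lies between $p^{5/3}$ and
the order $p^2$ of Brownian motion itself.

We then determine how far the $p^2$ bound extends among all symmetric L\'evy
processes on $\RR^d\times A$, where $A$ is a finite abelian group
(Theorem~\ref{finite}). It holds exactly when the number of possible jumps is
finite, whatever the number of states. If $D$ is this number plus the number of
Brownian directions, then the requirement for error probability $\epsilon$ is
asymptotic to $(8/D)\,p^2\log(1/\epsilon)$ as $p\to\infty$ and $\epsilon\to0$.
The two-state model is the case $D=1$.

As in \cite{FS,SS}, our lower bounds use Hellinger distance. The main step
combines a truncation with the maximal correlation inequality of Dembo, Kagan
and Shepp \cite{DKS}; the operator behind that inequality is studied further by
Johnson \cite{Joh}. Balancing a rare signal against its background is familiar
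from the detection of sparse mixtures \cite{CW}, which Mossel and Roch \cite{MR}
applied to a different phylogenetic problem, that of estimating species trees
from many genes.

\section{Preliminaries}

Let $\T_1=12|34$, $\T_2=13|24$ and $\T_3=14|23$. Unless stated otherwise, the
interior edge has length $x>0$ and each terminal edge has length $L=px$, where
$p\ge1$. Changing the rate of evolution changes $x$ but not $p$.

Let $(X_t)$ be a non-constant symmetric L\'evy process on $\RR^d\times A$. It is
the sum of a Brownian motion with covariance matrix $\Sigma$ and an independent
process whose jumps occur with a symmetric intensity $\nu$, the {\em jump
measure} (see \cite{Sato} for background). Write $\mu_t$ for the law of $X_t$.
A {\em character} is generated by giving the midpoint of the interior edge the
state $0$, and adding an independent increment of $X$ along each segment of the
tree. On $\T_1$ it is
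\[
\chi=(Z+Y_1,\;Z+Y_2,\;Z'+Y_3,\;Z'+Y_4),
\]
where $Z,Z'\sim\mu_{x/2}$ and $Y_1,\dots,Y_4\sim\mu_L$ are independent. Let
$\PP_i$ be the law of $\chi$ on $\T_i$. For $0<\epsilon<\frac12$, let
$k_\epsilon(p)$ be the least $k$ for which, for some $x$, some method identifies
each of the three trees from $k$ i.i.d.\ characters with probability at least
$1-\epsilon$.

Our lower bounds allow the method to know the process, the branch lengths and
the state at the midpoint. Our upper bounds use only the differences
$\chi_i-\chi_j$, whose joint law does not depend on where the tree is rooted.
So all results also hold if only differences are recorded, or if the midpoint
state is random. In particular, a uniform midpoint state on $A$ gives the usual
stationary group-based models \cite{Sem}.

For finite measures put $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This is at
most the total variation norm $\|P-Q\|$. For probability measures it does not
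increase when the same random map is applied to both, and $1-\frac12d_H^2$ is
multiplicative over products, so that $d_H^2$ is subadditive. We write
$d_H(\T_1,\T_2)$ for $d_H(\PP_1,\PP_2)$; the three pairwise distances are equal
by symmetry. The following bounds are standard, and the last is a form of the
argument in \cite{SGB}. They apply equally when only differences are recorded.

\begin{lemma}\label{test}
Let $\beta=-\log(1-\frac12d_H^2(\T_1,\T_2))$. Maximum likelihood on $k$
characters fails with probability at most $2e^{-k\beta}$. Conversely, let
$\delta_k=\frac12\int\min(d\PP_1^k,d\PP_2^k)$ be the least average error
probability in deciding between $\T_1$ and $\T_2$. Then
\[
4\delta_k(1-\delta_k)\ge e^{-2k\beta}
\quad\mbox{and}\quad
2\delta_k\ge\exp\Bigl(-k\beta-\sqrt{2k(e^\beta-1)}\Bigr).
\]
\end{lemma}

\begin{proof}
We have $\int\sqrt{d\PP_1^k\,d\PP_2^k}=e^{-k\beta}$. This bounds the probability
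that a given false tree is at least as likely as the true one. Writing the
integrand as $\sqrt{\min\cdot\max}$ and using Cauchy--Schwarz gives the first
inequality. For the second, assume $\beta<\infty$, and let
$Q=e^\beta\sqrt{d\PP_1d\PP_2}$ and $\ell=\log(d\PP_1/d\PP_2)$. Since
$\sqrt{uv}\,\log^2(u/v)\le4(\sqrt u-\sqrt v)^2$, we have
$\EE_Q\ell^2\le8(e^\beta-1)$. Exchanging taxa $2$ and $3$ shows that
$\EE_Q\ell=0$. Now apply Jensen's inequality to
$2\delta_k=e^{-k\beta}\,\EE_{Q^k}\exp(-\frac12|\ell_1+\dots+\ell_k|)$.
\end{proof}

By a {\em pulsed model} we mean a process $X_t=W(\tau_t)$, where $W$ is a
standard Brownian motion in $\RR^d$, $d\ge1$, and the {\em clock} $\tau$ is an
independent subordinator with drift $b\ge0$ and jump measure $\Lambda\ne0$. Such
processes are also called subordinate Brownian motions. The drift produces
gradual change, and a jump of the clock of size $u$ produces a Gaussian pulse of
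variance $u$. Put $\bar\Lambda(s)=\Lambda((s,\infty))$ and
\[
h(s)=\frac bs+\int\min\Bigl(1,\frac us\Bigr)\Lambda(du)
=\frac1s\Bigl(b+\int_0^s\bar\Lambda(u)\,du\Bigr).
\]
This is a version of Pruitt's function \cite{Pru}, and measures the rate at
which the trait is blurred on the scale $\sqrt s$. It is positive, continuous
and non-increasing, and tends to $0$ at infinity. Also $\bar\Lambda\le h$, and
$sh(s)$ is non-decreasing. For $a>0$ define
\[
G_0(a)=\sup_{s>0}\frac{\bar\Lambda(as)}{h(s)},\qquad
G(a)=\max\{1/a,\,G_0(a)\},\qquad \gamma=G_0(1)\in(0,1].
\]
Thus $G_0(a)$ compares the rate of pulses with the rate of blurring on a scale
$\sqrt a$ times smaller.

For $c\ge1$ we have $h(s/c)\le c\,h(s)$, so $G_0(ca)\ge G_0(a)/c$. Hence $G$ is
non-increasing and $aG(a)$ is non-decreasing. It follows that $G$ is continuous,
that $G(a)=1/a$ for $a\le1$, and that
\begin{equation}\label{G}
G(a/c)\le\max(1,c)\,G(a)\quad(a,c>0),\qquad
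\gamma G(a)\le G_0(a)\le G(a)\le1\quad(a\ge1).
\end{equation}
Let $a_p\ge1$ be the unique solution of $a^{d/2}=p\,G(a)$, and set
\begin{equation}\label{K}
K(p)=\frac{p}{G(a_p)}=\frac{p^2}{a_p^{d/2}}.
\end{equation}
Since $1/a\le G(a)\le1$ for $a\ge1$, we always have
\begin{equation}\label{range}
p\le K(p)\le p^{1+2/(d+2)}.
\end{equation}

\section{Lower bounds}

We first show that no method, at any rate, can improve on the order $K(p)$.

\begin{theorem}\label{lower}
There is a constant $C_d$, depending only on $d$, such that for every pulsed
model in $\RR^d$, every $p\ge1$ and every $x>0$,
\[
d_H^2(\T_1,\T_2)\le C_d/K(p).
\]
Consequently, if $p\ge C_d$, then any method that identifies each tree with
probability at least $1-\epsilon>\frac12$ requires
\[
k\ge\frac{K(p)}{2C_d}\,\log\frac1{4\epsilon(1-\epsilon)}.
\]
\end{theorem}

The proof needs two lemmas. The first shows that $G$ controls large increments,
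including those made up of many small pulses.

\begin{lemma}\label{tail}
Let $a,s,t>0$ and $\theta=th(s)$. Then
\[
\PP(\tau_t\le s)\le e^{1-\theta/2}
\quad\mbox{and}\quad
\PP(|X_t|^2>as)\le4(d+1)\,\theta(1+\theta)\,G(a).
\]
\end{lemma}

\begin{proof}
We have $\PP(\tau_t\le s)\le e\,\EE e^{-\tau_t/s}$. The first bound follows from
the L\'evy--Khintchine formula and the inequality $1-e^{-u}\ge\frac12\min(1,u)$.
Next we claim that
\begin{equation}\label{clocktail}
\PP(\tau_t>as)\le(3\theta+4\theta^2)\,G(a).
\end{equation}
If $a\le1$, then the subadditivity of $\min(1,\cdot)$ gives
\[
\PP(\tau_t>as)\le\EE\min(1,\tau_t/as)\le th(as)\le\theta/a.
\]
Suppose that $a>1$. The clock has a jump larger than $as$ by time $t$ with
probability at most $\theta G(a)$. Let $\tau'$ be $\tau_t$ with such jumps
removed. For $u\le as$ we have $u\bar\Lambda(u)\le sh(s)\,aG(a)$, so
\[
\operatorname{Var}\tau'\le2t\int_0^{as}u\bar\Lambda(u)\,du\le2\theta G(a)(as)^2.
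\]
For $1\le v\le a$ we have $G(v)\le\sqrt{G(v)}\le\sqrt{aG(a)/v}$. As
$aG(a)\ge1$, this gives
\[
\EE\tau'\le\theta s\Bigl(1+\int_1^aG(v)\,dv\Bigr)\le2\theta\,as\sqrt{G(a)}.
\]
Markov's inequality for $(\tau')^2$ now proves (\ref{clocktail}). Finally,
$|X_t|^2$ has the law of $\tau_t|\xi|^2$, where $\xi$ is an independent standard
Gaussian vector, and $\EE\,G(a/|\xi|^2)\le(1+d)G(a)$ by (\ref{G}).
\end{proof}

Now put $t=x/2$ and $n=\lfloor2p\rfloor+1$, so that $n>2p$ and $nt\le t+L$.
Consider the path from the midpoint of the tree to a leaf. Let $\zeta=(V,Z)$ be
the increment of $(\tau,X)$ on its first part, of length $t$, and let $(S,Y)$ be
the independent increment on the terminal edge. The leaf state $Z+Y$ has law
$\mu=\mu_{t+L}$, and its conditional law given $\zeta$ is
$M_\zeta=\mu_L(\,\cdot-Z)$. The states at two sister leaves have the joint law
$J=\EE[M_\zeta\otimes M_\zeta]$. Each $\PP_i$ is a product of two copies of $J$,
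so comparing both trees with $\mu^{\otimes4}$ gives
\begin{equation}\label{cherry}
d_H^2(\T_1,\T_2)\le8\,d_H^2(J,\mu\otimes\mu).
\end{equation}

The path contains $n$ disjoint segments of length $t$. Their increments
$\zeta_i=(V_i,Z_i)$ are i.i.d., and each has the same joint law with the totals
$(V+S,Z+Y)$ as $\zeta$ does. The sum of the $V_i$ is at most $V+S$, and at most
four of them can exceed $(V+S)/5$. Therefore, with $0/0=0$,
\begin{equation}\label{exch}
\EE\,\frac V{V+S}\le\frac1n,\qquad \PP(S<4V\mid Z+Y)\le\frac4n.
\end{equation}
Similarly, $\EE[f(\zeta)\mid Z+Y]=\EE[\frac1n\sum_if(\zeta_i)\mid Z+Y]$ for any
square-integrable $f$. Hence
\begin{equation}\label{dks}
\operatorname{Var}\EE[f(\zeta)\mid Z+Y]\le\frac1n\,\EE f(\zeta)^2,
\end{equation}
which is the inequality of \cite{DKS} in the form we need. The next lemma uses
it to reduce the problem from two leaves to one.

\begin{lemma}\label{split}
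Suppose that $M_\zeta=m+f_\zeta\,\mu+\eta_\zeta$, where $m$ is a finite measure
not depending on $\zeta$, and the function $f_\zeta$ and the signed measure
$\eta_\zeta$ depend measurably on $\zeta$. Then
\[
d_H^2(J,\mu\otimes\mu)\le\frac2n\,\EE\int f_\zeta^2\,d\mu+4\,\EE\|\eta_\zeta\|.
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Since $\EE M_\zeta=\mu$,
\[
J-\mu\otimes\mu=\EE[(M_\zeta-\mu)\otimes f_\zeta\mu]
+\EE[(M_\zeta-\mu)\otimes\eta_\zeta].
\]
The second term has norm at most $2\EE\|\eta_\zeta\|$. The first has density
\[
w(y,y')=\EE[f_\zeta(y')\mid Z+Y=y]-\EE f_\zeta(y')
\]
with respect to $\mu\otimes\mu$. Applying (\ref{dks}) for each $y'$ gives
$\iint w^2\,d\mu\,d\mu\le\frac1n\EE\int f_\zeta^2\,d\mu$. Let
$J'=\max(0,1+w)\,\mu\otimes\mu$. Then
$d_H^2(J',\mu\otimes\mu)\le\iint w^2\,d\mu\,d\mu$. Since $J$ is non-negative, we
also have $d_H^2(J,J')\le\|J-J'\|\le2\EE\|\eta_\zeta\|$. The triangle inequality
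completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Here $C$ denotes constants that depend only on $d$, and $a=a_p$. Let $\N(z,s)$
be the Gaussian law with mean $z$ and covariance $sI$, which is a point mass if
$s=0$. Then $M_\zeta=\EE_S\,\N(Z,S)$, where $\EE_S$ averages over $S$ alone.

Let $v$ be a median of $V$, and put $m=\EE_S[\N(0,S);\,S\ge v]$. If $V\le S$
then $\N(0,S+V)\ge2^{-d/2}\N(0,S)$. As $\PP(V\le v)\ge\frac12$, it follows that
\begin{equation}\label{dom}
m\le2^{1+d/2}\mu.
\end{equation}
We write $M_\zeta-m=I_1+I_2+I_3$, where
\begin{align*}
I_1&=\EE_S[\N(Z,S);\ S<v],\\
I_2&=\EE_S[\mathbf 1_{\{S\ge4V\}}\,\N(Z,S)-\N(0,S);\ S\ge v],\\
I_3&=\EE_S[\N(Z,S);\ v\le S<4V],
\end{align*}
and assign these terms, or parts of them, to $f_\zeta\mu$ or to $\eta_\zeta$.

{\em The term $I_1$.} The variable $S$ is at least a sum of $n-1$ independent
copies of $V$, and $\PP(V<v)\le\frac12$. Thus $\|I_1\|\le2^{1-n}\le C/p^2$. We
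assign $I_1$ to $\eta_\zeta$.

{\em The term $I_2$.} Write the signed measure inside the expectation as
$r_S\,\N(0,S)$. If $S<4V$ then $r_S=-1$, and if $S=V=0$ then $r_S=0$. Otherwise
$\int r_S^2\,d\N(0,S)=e^{|Z|^2/S}-1$, whose mean given $(S,V)$ is
$(1-2V/S)^{-d/2}-1$, with $V/S\le\frac14$. In all cases, therefore, the
conditional mean of $\int r_S^2\,d\N(0,S)$ is at most $CV/(V+S)$. For any
bounded $\phi$, Cauchy--Schwarz gives
\[
\Bigl(\int\phi\,dI_2\Bigr)^2\le
\Bigl(\EE_S\int r_S^2\,d\N(0,S)\Bigr)\int\phi^2\,dm.
\]
By (\ref{dom}) and (\ref{exch}), we conclude that $I_2=f_2\,\mu$ with
\begin{equation}\label{f2}
\EE\int f_2^2\,d\mu\le C/n.
\end{equation}

{\em The term $I_3$.} Suppose first that $h$ is bounded. Then $b=0$ and
$\Lambda$ is finite, and letting $s\to0$ in the definition of $G_0$ shows that
$G(a)=1$. By (\ref{exch}), $\EE\|I_3\|\le4/n\le2G(a)/p$, and we assign $I_3$ to
$\eta_\zeta$.

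Now suppose that $h$ is unbounded. Put $s_0=\infty$, and choose
$s_1>s_2>\cdots$ with $Lh(s_j)=j$. By Lemma~\ref{tail}, $S>0$ almost surely, and
the index $j(S)\ge1$ defined by $s_{j(S)}<S\le s_{j(S)-1}$ satisfies
$\PP(j(S)=j)\le Ce^{-j/2}$. Let
\[
B_j=\{y\in\RR^d:|y|^2\le a s_j/j^4\}.
\]
Split $I_3=I_3'+I_3''$ by restricting $\N(Z,S)$ to $B_{j(S)}$ and to its
complement, respectively.

Given $(S,V)$, the law of $Z+Y$ is $\N(0,S+V)$, and $S+V<5V$ when $S<4V$. We use
the independence of $S$ and $V$, then Lemma~\ref{tail} with
$\theta=th(s_j)=j/(2p)$, and then (\ref{G}), to obtain
\begin{align*}
\EE\|I_3''\|&\le\sum_{j\ge1}\PP(j(S)=j)\;\PP\bigl(5|X_t|^2>as_j/j^4\bigr)\\
&\le C\sum_{j\ge1}e^{-j/2}\,\frac{j^2}{p}\,j^4G(a)\le\frac{C\,G(a)}p.
\end{align*}
We assign $I_3''$ to $\eta_\zeta$.

Finally, $\mu$ has a positive Lebesgue density $g$. The density $w_\zeta$ of
$I_3'$ satisfies the two bounds
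\[
w_\zeta(y)\le F(y):=\sum_{j\ge1}s_j^{-d/2}\,\mathbf 1_{B_j}(y),\qquad
\EE w_\zeta(y)\le\frac4n\,g(y).
\]
The first holds because the density of $\N(Z,S)$ is at most $S^{-d/2}$. The
second holds for almost every $y$ by (\ref{exch}), because
$\EE I_3'\le\PP(Z+Y\in\cdot\,,\ S<4V)$. Thus $I_3'=f_3\,\mu$ with
$f_3=w_\zeta/g$, and
\begin{equation}\label{f3}
\EE\int f_3^2\,d\mu\le\int F\,\frac{\EE w_\zeta}g\,dy\le\frac4n\int F\,dy
\le\frac{Ca^{d/2}}n\sum_{j\ge1}j^{-2d}\le\frac{Ca^{d/2}}n.
\end{equation}

Apply Lemma~\ref{split} with $f_\zeta=f_2+f_3$, where $f_3=0$ if $h$ is bounded.
By (\ref{cherry}), (\ref{f2}), (\ref{f3}) and the bounds on $\eta_\zeta$,
\[
d_H^2(\T_1,\T_2)\le C\Bigl(\frac1{p^2}+\frac{a^{d/2}}{p^2}+\frac{G(a)}p\Bigr)
\le\frac{C_d}{K(p)}.
\]
If $p\ge C_d$, then $d_H^2\le1$ by (\ref{range}), so $\beta\le d_H^2$. The bound
on $k$ now follows from Lemma~\ref{test}.
\end{proof}

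\section{An upper bound: parsimony on coded characters}

The bound of Theorem~\ref{lower} is attained by a counting method. Fix
thresholds $0<\sigma\le R$. Say that a character {\em supports} $ij|kl$ if
$|\chi_i-\chi_j|\le\sigma$ and $|\chi_k-\chi_l|\le\sigma$, while the other four
distances all exceed $R$. {\em Coded parsimony} returns the tree with the most
support. This is maximum parsimony, applied after recording each supporting
character as a binary character and discarding the rest.

\begin{theorem}\label{upper}
For every pulsed model there is a constant $C$, depending only on $d$ and
$\gamma$, with the following property. For each $p\ge1$ there are $x$, $\sigma$
and $R$ such that coded parsimony is correct with probability at least
$1-\epsilon$ whenever
\[
k\ge C\,K(p)\log(2/\epsilon).
\]
This holds on every four-taxon tree whose interior edge has length at least $x$
and whose terminal edges have lengths at most $px$.
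\end{theorem}

We use the following Chernoff bound.

\begin{lemma}\label{vote}
Suppose that each character supports at most one tree. If it supports the true
tree with probability $q$, and each false tree with probability at most $q/2$,
then the true tree has strictly the most support among $k$ characters with
probability at least $1-2e^{-kq/12}$.
\end{lemma}

\begin{proof}
Fix a false tree. Score a character $1$ if it supports this tree, $-1$ if it
supports the true tree, and $0$ otherwise. The mean of $2^{\mathrm{score}/2}$ is
at most $1-(\frac32-\sqrt2)q\le e^{-q/12}$. Apply Markov's inequality to the
product over the characters, and sum over the two false trees.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $a=\kappa a_p$, where $\kappa\ge1$ will be chosen below. By (\ref{G}) there
is an $s>0$ with $\bar\Lambda(as)\ge\frac\gamma2G(a)h(s)$. Put
\[
\sigma=\sqrt s,\qquad R=\sqrt{as},\qquad
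L=\frac1{64(d+1)h(s)},\qquad x=\frac Lp.
\]
Assume that the true tree is $12|34$. The positive constants $c_1,C_1,C_2$ below
depend only on $d$.

As $G(\frac14)=4$, Lemma~\ref{tail} shows that each terminal increment has norm
at most $\sigma/2$ with probability at least $\frac12$. If all four do, and the
interior increment has norm greater than $2R$, then the character supports the
true tree. The clock increment on the interior edge exceeds $as$ with
probability at least $1-e^{-x\bar\Lambda(as)}\ge\frac12x\bar\Lambda(as)$. Given
this, the interior increment has norm greater than $2R$ with probability at
least $\PP(|\xi|>2)$, where $\xi$ is a standard Gaussian vector. So the true
tree is supported with probability
\[
q\ge c_1\gamma\,G(a)/p.
\]

The differences $U=\chi_1-\chi_2$ and $U'=\chi_3-\chi_4$ are independent
increments of $X$ over times at most $2L$. Support for a given false tree
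implies that $|U|>R$, $|U'|>R$ and $|U\pm U'|\le2\sigma$, where the sign is
determined by that tree. The law of $U'$ is a mixture of centred isotropic
Gaussians, so away from $0$ it has a radially non-increasing density. Comparison
with the shell $R/2<|y|\le R$ shows that, on $|y|>R$, this density is at most a
constant times $R^{-d}\,\PP(|U'|>R/2)$. By Lemma~\ref{tail} and (\ref{G}), each
false tree is therefore supported with probability at most
\[
C_1\Bigl(\frac\sigma R\Bigr)^d\,\PP(|U|>R)\,\PP(|U'|>R/2)
\le C_2\,\frac{G(a)^2}{a^{d/2}}\le C_2\,\kappa^{-d/2}\,\frac{G(a)}p.
\]
The last step uses $G(a)\le G(a_p)=a_p^{d/2}/p$. Choose
$\kappa=\kappa(d,\gamma)$ so that $C_2\kappa^{-d/2}\le c_1\gamma/2$. Then
Lemma~\ref{vote} applies, and $q\ge c_1\gamma/(\kappa K(p))$ by (\ref{G}).
\end{proof}

Write $f\asymp g$ if $f/g$ lies between two positive constants, which may depend
on the process and on $\epsilon$.

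\begin{corollary}\label{table}
For every pulsed model and every fixed $\epsilon\in(0,\frac12)$, we have
$k_\epsilon(p)\asymp K(p)$. In particular, $k_\epsilon(p)$ has the following
orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Process & in $\RR^d$ & $d=1$\\ \hline
Gaussian jumps alone, or variance gamma & $p$ & $p$\\
Isotropic $\alpha$-stable, $0<\alpha<2$
 & $p^{1+\alpha/(d+\alpha)}$ & $p^{(2\alpha+1)/(\alpha+1)}$\\
Cauchy, or normal inverse Gaussian & $p^{1+1/(d+1)}$ & $p^{3/2}$\\
Any model with $b>0$ and $\int u\,\Lambda(du)<\infty$
 & $p^{1+2/(d+2)}$ & $p^{5/3}$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The first claim combines Theorems~\ref{lower} and~\ref{upper}. By (\ref{K}), if
$G(a)\asymp a^{-\alpha/2}$ for $a\ge1$, where $0\le\alpha\le2$, then
$K(p)\asymp p^{1+\alpha/(d+\alpha)}$. It remains to find $G$.

In the first three rows $b=0$. For Gaussian jumps alone $\Lambda$ is finite, and
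for the variance gamma process $\Lambda(du)=cu^{-1}e^{-\lambda u}du$. In both
cases $\bar\Lambda(as)/h(s)\to1$ as $s\to0$, so $G(a)=1$. For the stable process
$\bar\Lambda(s)=cs^{-\alpha/2}$, so $G_0(a)=(1-\alpha/2)a^{-\alpha/2}$. The
Cauchy process is the case $\alpha=1$. For the normal inverse Gaussian process
$\Lambda(du)=cu^{-3/2}e^{-\lambda u}du$. Here
$\bar\Lambda(as)\le a^{-1/2}\bar\Lambda(s)$, and letting $s\to0$ gives
$G_0(a)\ge\frac12a^{-1/2}$. In the last row $h(s)\ge b/s$ and
$\bar\Lambda(as)\le\int u\,\Lambda(du)/(as)$, so $G(a)\asymp1/a$.
\end{proof}

\subsection{Remarks}
\begin{itemize}
\item
The last row includes Brownian motion with added Gaussian, variance gamma or
normal inverse Gaussian jumps. Thus every exponent in $[1,1+2/(d+2)]$ occurs for
some pulsed model, and by (\ref{range}) no other exponent does. Brownian motion
without jumps has exponent $2$, by Theorem~\ref{finite} below.

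\item
For a stable process, changing $x$ only rescales the data. The order in the
table then holds at every rate of evolution.

\item
The bound on $d_H^2$ in Theorem~\ref{lower} is uniform in $x$. Since
$1-\frac12d_H^2$ is multiplicative, the lower bound on $k$ remains valid if each
character has its own rate, even when these rates are known.

\item
The same function $K$ governs larger trees. In the next result only differences
between leaf states are recorded.
\end{itemize}

\begin{proposition}
Fix a pulsed model. Consider all binary trees on $N$ taxa in which interior
edges have length at least $x$ and leaf-to-leaf distances are at most $px$. For
the $x$ of Theorem~\ref{upper}, $O(K(p)\log(N/\epsilon))$ characters suffice to
recover the topology with probability $1-\epsilon$. Conversely, there are
$c,N_0>0$, depending only on $d$, such that if $N\ge N_0$ and $p\ge8\log_2N$,
then for every $x$ a method that succeeds with probability at least $\frac12$ on
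all these trees requires $k\ge cK(p)\log N$.
\end{proposition}

\begin{proof}
A binary tree is determined by its quartets \cite{Sem}. Applying
Theorem~\ref{upper} to each, with error $\epsilon/N^4$, gives the upper bound.

For the converse let $m=\lfloor N/4\rfloor$. Take a balanced rooted binary tree
with $N-3m$ leaves and edges of length $x$. Identify $m$ of its leaves with the
midpoints of $m$ quartets, each with interior length $2x$ and terminal lengths
$px/4$. The resulting tree has diameter at most
$2x(p/4+1+\lceil\log_2N\rceil)\le px$. Give each quartet the topology $\T_1$ or
$\T_2$, uniformly and independently, and disclose all states on the balanced
tree. This leaves $m$ independent testing problems with ratio $p/8$, so the best
probability of success is $(1-\delta_k)^m$.

For this to be at least $\frac12$ we need $m\delta_k\le\log2$. By
Lemma~\ref{test}, this implies $2k\beta\ge\log(m/3)$. For large $N_0$,
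Theorem~\ref{lower} gives $\beta\le C_d/K(p/8)$. Finally $K(p/8)\ge K(p)/64$,
because $a_p$ increases with $p$.
\end{proof}

\section{Bounds for more general models}

We return to an arbitrary non-constant symmetric L\'evy process on
$\RR^d\times A$, with $d\ge0$. Its number of {\em types of change} is
\[
D=\operatorname{rank}\Sigma+|\operatorname{supp}\nu|\in\{1,2,\dots,\infty\},
\]
where the support is taken among the non-zero states. The symmetric $r$-state
model has $D=r-1$. The Kimura models with positive rates have $D=3$, the
stepwise mutation model on $\ZZ$ has $D=2$, and standard Brownian motion in
$\RR^d$ has $D=d$.

\begin{theorem}\label{finite}
For all $p\ge1$ and $x>0$ we have $d_H^2(\T_1,\T_2)\le D/(4p^2)$, and
\begin{equation}\label{limit}
\lim_{p\to\infty}\;p^2\sup_{x>0}d_H^2(\T_1,\T_2)=D/4.
\end{equation}
For fixed $\epsilon\in(0,\frac12)$, therefore, $k_\epsilon(p)\asymp p^2$ if
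$D<\infty$, and $k_\epsilon(p)=o(p^2)$ if $D=\infty$. If $D<\infty$, then
\[
k_\epsilon(p)\sim\frac8D\,p^2\log(1/\epsilon)
\qquad\mbox{as $p\to\infty$ and $\epsilon\to0$.}
\]
\end{theorem}

\begin{proof}
{\em The inequality.} Suppose that $D<\infty$. Then $X$ is a linear combination
of $D$ independent real processes, each a Brownian motion or a Poisson process.
Run each of them outwards from the midpoint of the tree, and disclose the leaf
values of all of them. By subadditivity, it suffices to prove
$d_H^2\le1/(4p^2)$ for a single such process.

Let $\Pi_u$ be the conditional law of the value at a leaf, given that its sister
has value $u$. On both $\T_1$ and $\T_2$, the values $\chi_1$ and $\chi_4$ are
i.i.d., with variance $\lambda$, say. Given $(\chi_1,\chi_4)=(u,v)$, the law of
$(\chi_2,\chi_3)$ is $\Pi_u\otimes\Pi_v$ on $\T_1$ and $\Pi_v\otimes\Pi_u$ on
$\T_2$. So $d_H^2(\T_1,\T_2)\le2\,\EE\,d_H^2(\Pi_{\chi_1},\Pi_{\chi_4})$. As
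$\EE(\chi_1-\chi_4)^2=2\lambda$, it is enough to show that
\begin{equation}\label{lip}
d_H^2(\Pi_u,\Pi_v)\le\frac{(u-v)^2}{16p^2\lambda}.
\end{equation}

Put $\rho=1/(2p+1)$, so that $\rho/(1-\rho)=1/(2p)$. In the Brownian case
$\Pi_u=\N(\rho u,(1-\rho^2)\lambda)$. The left side of (\ref{lip}) is then at
most $\rho^2(u-v)^2/(4(1-\rho^2)\lambda)$, which suffices.

In the Poisson case $\Pi_u$ is the convolution of $\mathrm{Bin}(u,\rho)$ with
$\mathrm{Poi}((1-\rho)\lambda)$. The density of $\Pi_1$ with respect to $\Pi_0$
is $r(j)=1-\rho+\rho j/((1-\rho)\lambda)$. It is at least $1-\rho$, and has
variance $\rho^2/((1-\rho)\lambda)$ under $\Pi_0$. Since
$(\sqrt r-1)^2\le(r-1)^2/(4(1-\rho))$, we obtain (\ref{lip}) for $(u,v)=(0,1)$.
Convolving with $\mathrm{Bin}(u,\rho)$ gives it for $v=u+1$, and the triangle
inequality gives it in general.

{\em The limit when $D<\infty$.} Take $L=p^{-3/4}$ and $x=p^{-7/4}$, and record
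only differences. With probability $1-O(L^3)$ there are at most two jumps in the
tree, and the Brownian differences are smaller than any fixed constant. The jump
part then takes one of finitely many values, so it and the Brownian part can be
recovered separately by rounding. As $L^3=o(p^{-2})$, disclosing the differences
of the two parts separately changes $d_H$ by $o(1/p)$. The parts are
independent, so we can treat them in turn.

For each of the $\operatorname{rank}\Sigma$ standard Brownian coordinates,
consider the contrasts $\frac12(\chi_1+\chi_2-\chi_3-\chi_4)$ and
$\frac12(\chi_1-\chi_2+\chi_3-\chi_4)$. They are independent centred Gaussians,
with variances $(L+x,L)$ on $\T_1$ and $(L,L+x)$ on $\T_2$. Their squared
Hellinger distance is $2-4\sqrt{p(p+1)}/(2p+1)\sim1/(4p^2)$.

For the jump part, let $z\in\operatorname{supp}\nu$ have rate $\nu_z$, and
consider the event that $\chi_1=\chi_2$, $\chi_3=\chi_4$ and $\chi_1-\chi_3=z$.
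With no interior jump, it needs jumps $z$ on edges $1,2$, or jumps $-z$ on edges
$3,4$, or at least three jumps. Its probability on the star tree is therefore
$q_z\sim2\nu_z^2L^2$. Its probability is $q_z+x\nu_z+O(xL)$ on $\T_1$ and
$q_z+O(xL)$ on $\T_2$. As $x=o(L^2)$, this event contributes
$(1+o(1))(x\nu_z)^2/(4q_z)\sim1/(8p^2)$ to $d_H^2$. So does its image under the
exchange of taxa $2$ and $3$, and all these events are disjoint.

Multiplying the values of $1-\frac12d_H^2$ over the independent parts gives
$d_H^2\ge(D-o(1))/(4p^2)$, as required.

{\em The limit when $D=\infty$.} Only finitely many states satisfy $z=-z$. So
for every $m$ there are continuous odd functions $f_1,\dots,f_m$ with
$\int f_j^2\,d\nu=1$, whose supports are compact, disjoint and do not contain
$0$. Let
\[
F=\sum_{j=1}^mf_j(\chi_1-\chi_4)\,f_j(\chi_2-\chi_3).
\]
Exchanging taxa $2$ and $3$ changes the sign of $F$. Applying Cauchy--Schwarz to
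$\int F\,(d\PP_1-d\PP_2)$ therefore gives
$d_H^2\ge(\EE_1F)^2/\EE_1F^2$, where $\EE_1$ is expectation on $\T_1$. The two
differences in $F$ share only the interior increment, so
\[
\EE_1F=\sum_j\int(f_j*\mu_{2L})^2\,d\mu_x,\qquad
\EE_1F^2=\sum_j\int(f_j^2*\mu_{2L})^2\,d\mu_x.
\]
Recall that $\mu_t/t\to\nu$ vaguely away from $0$ as $t\to0$. Fixing $L$ and
taking $x=L/p$, we find that
\[
\liminf_{p\to\infty}\;p^2\sup_xd_H^2\ \ge\
\frac{L^2\bigl(\sum_j\int(f_j*\mu_{2L})^2\,d\nu\bigr)^2}
{\sum_j\bigl(\int f_j^2\,d\mu_{2L}\bigr)^2}.
\]
Now let $L\to0$. Each integral in the denominator is asymptotic to $2L$, and by
Fatou's lemma each integral in the numerator has lower limit at least $1$. So
the left side is at least $m/4$. As $m$ is arbitrary, (\ref{limit}) follows.

{\em The number of characters.} Let $\beta^*=\sup_x\beta$, so that
$p^2\beta^*\to D/8$. The statements for fixed $\epsilon$ follow from
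Lemma~\ref{test}, which also gives
$k_\epsilon(p)\le1+\log(2/\epsilon)/\beta^*$. When $\beta^*\le1$, the last
inequality of that lemma shows that $u=k_\epsilon(p)\beta^*$ satisfies
$u+2\sqrt u\ge\log(1/(2\epsilon))$. These two bounds give the asymptotic
formula.
\end{proof}

For the two-state model the requirement is thus asymptotic to
$8p^2\log(1/\epsilon)$. In comparison, the lower bound in \cite{FS} is
$\frac12(1-\frac32\epsilon)^2p^2$, and the upper bound there is asymptotic to
$8e^2p^2\log(1/\epsilon)$ as $\epsilon\to0$.

The gap below exponent $2$ is not special to Gaussian pulses. It arises whenever
some part of the jump measure has a density.

\begin{proposition}\label{density}
Let $X$ be a symmetric L\'evy process on $\RR^d$, $d\ge1$, whose jump measure
has a non-zero absolutely continuous part. Then, for fixed $\epsilon$,
$k_\epsilon(p)=O(p^{1+2/(d+2)})$ as $p\to\infty$.
\end{proposition}

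\begin{proof}
Constants here depend on the process. Choose $\delta\in(0,1)$ and a bounded
symmetric Borel set $E\subset\{|z|\ge\delta\}$, of Lebesgue measure $|E|>0$, on
which $\nu$ is at least $\delta$ times Lebesgue measure. Removing the jumps
larger than $r$ and using Chebyshev's inequality gives
\[
\PP(|X_t|>r)\le C_0t/r^2\qquad(0<r\le1),
\]
where $C_0=\operatorname{tr}\Sigma+\int\min(1,|z|^2)\,d\nu$. The same bound
holds after deleting the jumps that lie in any symmetric set. For
$0<\sigma<\delta/8$, put $L=\sigma^2/(32C_0)$ and $x=L/p$.

Let $\psi(z)=\PP(|X_{2L}-z|\le3\sigma)$. By Fubini's theorem,
\[
\int_E\psi(z)\,dz\le C\sigma^d\,\PP(|X_{2L}|>\delta/2)\le C'\sigma^dL.
\]
Hence the symmetric set $E'=\{z\in E:\psi(z)\le2C'\sigma^dL/|E|\}$ has measure
at least $|E|/2$. Now say that a character supports $ij|kl$ if
$|\chi_i-\chi_j|$ and $|\chi_k-\chi_l|$ are at most $\sigma$, and the other four
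differences lie within $\sigma$ of $E'$.

Suppose that the interior edge carries exactly one jump in $E'$, and that the
rest of its increment and the four terminal increments all have norm at most
$\sigma/4$. Then the true tree is supported, and this happens with probability
at least $cx$. With $U,U'$ as in the proof of Theorem~\ref{upper}, support for a
false tree requires $U$ to lie within $\sigma$ of some $z\in E'$, and $U'$
within $3\sigma$ of $\pm z$. This has probability at most
\[
\PP(|U|>\delta/2)\,\sup_{E'}\psi=O(L^2\sigma^d)=O(x\,p\,\sigma^{d+2}).
\]
Take $\sigma^{d+2}=c'/p$ with $c'$ small. Then Lemma~\ref{vote} applies, and
$O(1/x)=O(p^{1+2/(d+2)})$ characters suffice.
\end{proof}

The last row of Corollary~\ref{table} shows that this exponent cannot be
lowered.

\section{Concluding remarks}

For pulsed models, the orders $p^2$ and $p$ found in \cite{FS} are the ends of a
range whose exponents we have now determined. What makes a pulse informative is
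that its size can be measured more precisely than a second lineage is likely to
reproduce it. The function $G$ records how often such pulses occur, and
Theorem~\ref{lower} shows that the rest of the data cannot improve on them by
more than a constant factor.

Some restriction on the process is needed for a lower bound of order $p$. Let
$\nu$ give mass $j^{-2}$ to each of $\pm z_j$, where $z_1,z_2,\dots$ are real
numbers that are linearly independent over the rationals, and let $\Sigma=0$.
One exactly measured character then encodes infinitely many independent stepwise
characters. About $\sqrt L/2$ of these have terminal lengths $L/j^2\in[1,4]$,
and for fixed $p$ their Hellinger distances are bounded away from zero. Letting
$L\to\infty$ gives $k_\epsilon(p)=1$ for every $p$.

Our upper bounds assume independent, exactly measured characters and, in
general, a favourable rate. Independent measurement error leaves the lower
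bounds intact but may prevent them from being attained. We have also not found
the exact order for every process with $D=\infty$. Integer-valued models with
unbounded steps, such as those used for microsatellites, need $o(p^2)$
characters by Theorem~\ref{finite}, and an analogue of $K(p)$ for them remains
to be found.

\end{document}
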